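# Robust Stabilization of the Belgian Chocolate Plant: The Cost of Finite Order Is Set by a Hausdorff Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider stable, minimum phase controllers for the Belgian chocolate plant, whose parameter is δ, subject to a closed loop $\mathbf H_\infty$ bound $\gamma>1$ or to a corresponding gain margin. For each γ we find the exact range of $\delta\in(0,1)$ in which such a controller exists. We then determine how much of this range is lost when the controller order is at most $n$. For fixed γ, the loss is $n^{-p}$ up to logarithmic factors, where $p=\min\{2,\,2/d-1\}$ and $d$ is the Hausdorff dimension of the limit set of a Hecke group determined by γ. The lower bound has no logarithmic factor. Neither does the upper bound for the gain margin, provided $d\ne2/3$. The exponent equals 2 up to a critical value of γ and then decreases continuously, taking every value in $(1,2)$. Thus a single second-order plant exhibits a continuum of convergence rates for fixed-order design.**

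***Index Terms*—Fixed-order controller design, gain margin, Hausdorff dimension, $\mathbf H_\infty$ performance, lower bounds.**

## I. INTRODUCTION

A local optimization method can produce a good controller of prescribed order, but it cannot say how much a better method, or a higher order, would gain. That requires bounds valid for all controllers. We prove such bounds for a standard benchmark.

Let $a(s)=s^2-2\delta s+1$ and $b(s)=s^2-1$, with $0<\delta<1$. A real polynomial is *stable* if its roots have negative real part. A controller $y/x$, of order $\deg x\ge\deg y$, is *admissible* if $x$, $y$ and $ax+by$ are stable and the last has degree $\deg x+2$. Blondel's Belgian chocolate problem [2] asks when one exists.

Burke, Henrion, Lewis and Overton [3] found admissible controllers of low order by nonsmooth optimization. Because their designs have highly sensitive multiple poles, they also optimized a stability radius, and they proposed $\mathbf H_\infty$ performance as a further objective. We ask how far robust fixed-order design can go on this plant. Put $T=by/(ax+by)$, fix $\gamma>1$, let $g=(\gamma+1)/(\gamma-1)$, and consider two specifications:

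- **(H)** $\|T\|_\infty<\gamma$.
- **(G)** $ax+kby$ is stable, of degree $\deg x+2$, for every $k\in[1/g,g]$.

*Problem 1.1:* For which δ does some admissible controller satisfy (H), or (G)?

*Problem 1.2:* Let $\delta_n^H(\gamma)$ and $\delta_n^G(\gamma)$ be the suprema of those δ when the order is at most $n$. How fast do they converge?

Without the minimum phase requirement, (H) is easy. The first-order controller $-(1+\delta)(s-1)/(2(s+1))$ gives $\|T\|_\infty=(1+\delta)/(1-\delta)$, which is optimal by the Schwarz lemma.

Without any robustness specification, both problems have recently been solved. After the bounds of Bergweiler and Eremenko [1] and of Charles and Boston [4], the threshold $\delta^*\approx0.987237$ was identified through harmonic measure in a slit domain by Liu (see the account in [6]) and by Ji, Wang and Yu [6]. Wang and Dong [12] found the threshold at every order and showed that the loss at order $n$ is asymptotic to $C/n$.

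We show that (H) and (G) share an explicit threshold $\delta_\infty(\gamma)$, and that $\delta^*-\delta_\infty(\gamma)$ has exact order $(\log\gamma)^{-2}$ as $\gamma\to\infty$. Our main result is that the $1/n$ law fails at every finite γ. For either specification and fixed γ,

$$\delta_\infty(\gamma)-\delta_n(\gamma)=n^{-p+o(1)},\qquad p=\min\Big\{2,\ \frac2d-1\Big\}.\tag{1.3}$$

Here $d\in(1/2,1)$ is the dimension of the limit set of the group that uniformizes $\{|w|<\gamma\}\setminus\{0,1\}$. Theorem 3.10 gives the precise bounds.

Several ingredients come from earlier work. The conformal link between gain margins and $\mathbf H_\infty$ bounds is due to Khargonekar and Tannenbaum [7]. Covering maps were applied to the chocolate problem in [1], and our slit domain is a deformation of the one in [6]. We truncate along a tree as in [12], move boundary roots as in [4], and approximate square roots by Newman's method [9]. Our winding argument is modeled on the classical uniqueness proof in Nevanlinna–Pick interpolation. The main new step is a quantitative form of it, which forces every nearly optimal closed loop to take some value many times.

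Section II constructs the controllers. Section III proves the lower bounds, and Section IV concludes.

## II. CONSTRUCTIVE ANALYSIS

We write $\mathbb D$ for the unit disk, $\mathbb D^+$ for its upper half, and $\mathbb H$ for the upper half-plane. Constants, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on γ, except in Section III-D.

### A. Passing to the Disk

Define

$$\Omega_H=\{|w|<\gamma\},\qquad \Omega_G=\mathbb C\setminus\big((-\infty,\tfrac{1-\gamma}2]\cup[\tfrac{1+\gamma}2,\infty)\big).$$

Since $ax+kby=(ax+by)(1+(k-1)T)$, each specification says that $T$ maps the closed right half-plane, including ∞, into the corresponding domain Ω. The formula

$$\frac{\gamma+\Theta(w)}{\gamma-\Theta(w)}=\sqrt{P(w)},\qquad P(w)=\frac{1+2w/(\gamma-1)}{1-2w/(\gamma+1)}$$

defines a conformal bijection $\Theta:\Omega_G\to\Omega_H$. It fixes 0 and 1, because $P(0)=1$ and $P(1)=g^2$.

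Set $z=(s-1)/(s+1)$ and $t=\sqrt{(1-\delta)/(1+\delta)}$. Let $\mathcal F(t)$ consist of the holomorphic maps $F:\mathbb D\to\Omega$, real on $(-1,1)$, whose only zero is $0$ and whose only 1-points are $\pm it$, all three being simple. Composition with Θ identifies the classes for the two domains.

*Lemma 2.1 (Controllers and Functions):* An admissible controller of order at most $n$ that meets the specification gives a rational $F\in\mathcal F(t)$ of degree at most $n+2$, with $F(\overline{\mathbb D})\subset\Omega$. Conversely, suppose $F\in\mathcal F(t)$ is rational of degree $m$, maps $\overline{\mathbb D}$ into Ω, and omits 0 and 1 on $\partial\mathbb D$. Then it comes from such a controller of order $m-1$.

*Proof:* For the first assertion, take $F(z)=T(s)$. For the second, write $F(z)=u_1(s)/u_2(s)$ in lowest terms. Then $u_1=(s-1)y$ and $u_2-u_1=ax_0$, where $u_2,y,x_0$ are stable of degrees $m,m-1,m-2$. With $x=(s+1)x_0$ we get $ax+by=(s+1)u_2$ and $T=u_1/u_2$. □

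### B. The Limiting Design

For $\lambda>2$, let $B$ and $B'$ be the closed upper half-disks on $[0,2/\lambda]$ and $[\lambda-2/\lambda,\lambda]$. Put

$$Q=\{\sigma\in\mathbb H:0<\operatorname{Re}\sigma<\lambda/2\}\setminus B,$$

and let $Q'$ be its mirror image in the imaginary axis. As λ runs from 2 to ∞, the extremal distance in $Q$ between the semicircle and the right side increases continuously and strictly from 0 to ∞. Hence there is a unique $\lambda=\lambda(\gamma)$ for which a conformal map Λ from $Q$ onto the lower half of $\Omega_H$ sends

$$\infty,\ 0,\ 2/\lambda,\ \lambda/2\quad\text{to}\quad1,\ 0,\ -\gamma,\ \gamma.$$

The function $\lambda(\gamma)$ decreases continuously and strictly from ∞ to 2.

Repeated reflection in the three geodesic sides of $Q$ fills $\mathbb H$ with *tiles*, and extends Λ to the universal covering of $\Omega_H\setminus\{0,1\}$. For $\Omega_G$ we replace Λ by $\Theta^{-1}\circ\Lambda$.

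Let $S(\sigma)=-1/\sigma$, and let Γ be the Hecke group generated by $S$ and $\sigma\mapsto\sigma+\lambda$. The covering group is the subgroup of index two generated by this translation and its conjugate by $S$. Since $SQ=Q'$, the tiles are the sets $MQ$ with $M\in\Gamma$. Both $\Lambda-1$ and $\Lambda\circ S$ are holomorphic functions of

$$q(\sigma)=e^{2\pi i\sigma/\lambda},$$

with a simple zero at $q=0$.

Let $d$ be the Hausdorff dimension of the limit set of Γ. We use two published facts. First, $d$ is a continuous, strictly decreasing function of $\lambda\in[2,\infty)$, equal to 1 at $\lambda=2$ and tending to $1/2$ at infinity (see [11] and its references). Second, by the orbit counting theorem for finitely generated Fuchsian groups with $d>1/2$ [8], [10],

$$\#\{M\in\Gamma:\operatorname{dist}(i,Mi)\le r\}\asymp e^{dr}\qquad(r\ge0).\tag{2.2}$$

The distance is hyperbolic, so $2\cosh\operatorname{dist}(i,Mi)=\|M\|^2$ for the Frobenius norm of a determinant-one matrix representing $M$. We define $p$ by (1.3).

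Remove from $\mathbb H$ all translates by $\lambda\mathbb Z$ of $B$ and of the slit $[0,i\tau]$. The image of the remainder under $q$, together with 0, is a simply connected domain $U_\tau$. Let $\omega_s(\tau)$ and $\omega_c(\tau)$ be the harmonic measures at 0 of the slit (both banks) and of the semicircle. Both are continuous in τ. The first increases strictly from 0 to 1, while the second is positive and decreasing. They therefore agree at exactly one height. Call the resulting *balanced* domain $U$ and the common value ω, and set

$$\delta_\infty(\gamma)=\sin\pi\omega.\tag{2.3}$$

The same construction at $\lambda=2$ gives $\delta^*$ [6, Theorem 1.1].

Let $t_*$ correspond to $\delta_\infty$. In $\mathbb D^+$, each of the radii $I_-=(-1,0)$ and $I_+=(0,1)$ has harmonic measure

$$\tfrac12-\tfrac2\pi\arctan t\tag{2.4}$$

at $it$. This equals ω when $t=t_*$. Consequently there is a conformal map $\varphi_*:\mathbb D^+\to U$, with $\varphi_*(it_*)=0$, that takes $I_-$ to the two banks and $I_+$ to the semicircle. The upper unit semicircle corresponds to $[2/\lambda,\lambda]$. Write $\varphi_*=q\circ\psi_*$, with $\psi_*$ determined modulo λ, and put $F_*=\Lambda\circ\psi_*$.

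*Lemma 2.5 (Limiting Design):* The function $F_*$ extends to a member of $\mathcal F(t_*)$ with $F_*'(0)<0$. It has exactly one critical point $z_c$, which is simple and lies in $I_-$. Its image is not relatively compact in Ω.

*Proof:* The boundary values lie in $(0,1)$ on $I_-$, are negative on $I_+$, and tend to zero at the origin. Thus reflection extends $F_*$ to $\mathbb D$. A branch of $\psi_*$ maps a small upper half-disk at 0 injectively into $Q$, so the zero at 0 is simple.

In $\mathbb D^+$ the function is locally injective, omits 0, and takes the value 1 only at $it_*$. On $I_\pm$, local injectivity fails only at the preimage of the slit tip, where angles are doubled. Finally, $F_*$ approaches $\partial\Omega$ where $\psi_*$ approaches $(2/\lambda,\lambda/2)$. □

We write $Z=\varphi_*^{-1}\circ q$ for the inverse of $\psi_*$. At both ends of $[2/\lambda,\lambda]$ it takes a right angle to a right angle, so reflection continues it conformally across this closed interval. In particular, $Z$ is Lipschitz on $B'$. Near the base of $B'$ it is bi-Lipschitz, with $1-|Z(\sigma)|\asymp\operatorname{Im}\sigma$.

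### C. Truncation

The tiles in $B'$ form a binary tree. Each tile Δ lies under one of its geodesic sides, whose diameter we call $w(\Delta)$, and its children lie under the other two. Give $MQ$ the center $M(e^{i\pi/4})$, and let $\operatorname{ht}(\Delta)$ be the imaginary part of the center. The *weight* of Δ is $w(\Delta)\operatorname{ht}(\Delta)$.

A child's center is obtained by inverting its parent's center from the outside of a circle centered on the real axis to the inside. So heights, and therefore weights, decrease down the tree.

For small $\eta>0$, let $\ell=\log(1/\eta)$ if $d=2/3$, and $\ell=1$ otherwise.

*Lemma 2.6 (Truncating the Tree):* The number $N$ of tiles in $B'$ of weight at least η satisfies $N\lesssim\eta^{-1/(p+1)}\ell$. The remaining tiles fill $N+1$ half-disks $K_j$, and

$$\sum_j(\operatorname{diam}K_j)^2\lesssim\eta^{p/(p+1)}\ell.$$

*Proof:* Write a tile in $B'$ as $MQ$ or $MQ'$. Let $c$ be the lower left entry of $M$, and let $u=M^{-1}(\infty)$. Since the tile is bounded, $c\neq0$ and $u\ne0$. Replacing $M$ by $MS$ if necessary, we may assume $|u|\ge1$.

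The point $u$ is in the limit set, which misses $\pm(2/\lambda,\lambda-2/\lambda)$. Hence $|u|\ge\lambda-2/\lambda>\lambda/2$. It follows that $|\sigma-u|\asymp|u|$ for $\sigma\in[-\lambda/2,\lambda/2]$ and for the centers of $Q$ and $Q'$. Now

$$M(\sigma)-M(\infty)=-\frac1{c^2(\sigma-u)}.$$

Thus the other three vertices of the tile lie on one side of $M(\infty)$. Of the two sides ending at $M(\infty)$, the longer covers the tile and the shorter covers a child. Their diameters differ by $O(c^{-2}u^{-2})$, and

$$w\asymp c^{-2}|u|^{-1},\qquad\operatorname{ht}\asymp c^{-2}u^{-2}.$$

If the children have diameters $w_1,w_2$, we conclude that

$$0\le w^2-w_1^2-w_2^2\lesssim w\operatorname{ht}\asymp c^{-4}|u|^{-3}.\tag{2.7}$$

Multiplying $M$ on the right by a translation in Γ preserves $c$ and $M(\infty)$, and shifts $u$ by a multiple of λ. Each such coset has a representative with $|u|\le\lambda/2$. Its norm is $O(|c|)$, because $M(\infty)\in[0,\lambda]$ and $|c|\ge1/\lambda$ by Shimizu's lemma. By (2.2), there are $O(X^{2d})$ relevant cosets with $|c|\le X$.

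Weight at least η requires $1\le|u|\lesssim(\eta c^4)^{-1/3}$. Summing over cosets, grouped dyadically by $|c|$, gives

$$N\lesssim\eta^{-1/3}\sum_{|c|\lesssim\eta^{-1/4}}|c|^{-4/3}\lesssim\eta^{-\max\{1/3,\,d/2\}}\ell.$$

This is the first assertion.

The same count shows that only finitely many tiles have $w$ above a given positive number. The bases in one generation do not overlap, so the sum of $w^2$ over a generation tends to zero. We may therefore telescope (2.7) inside each $K_j$. This bounds $\sum(\operatorname{diam}K_j)^2$ by a constant times the sum of all weights smaller than η. Summing the first assertion over dyadic ranges of weights completes the proof. □

### D. Controllers of Finite Order

*Proposition 2.8 (Construction):* Let η be small, let $N$ be as in Lemma 2.6, and put $\varepsilon=\eta^{p/(p+1)}\ell$. There is a constant $C$ such that, whenever $t_*+C\varepsilon\le t<1$, some admissible controller of order $O(N)$ satisfies (G), and some admissible controller of order $O(N\log^2(1/\varepsilon))$ satisfies (H).

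*Proof:* We first take $\Omega=\Omega_G$. Remove from $\mathbb D$ the sets $Z(K_j)$ and their complex conjugates. What remains is a symmetric Jordan domain $\mathcal G$ containing $(-1,1)$ and $\pm it_*$. Let $f:\mathbb D\to\mathcal G$ be conformal, with $f(0)=0$ and $f'(0)>0$.

The removed sets stay uniformly away from 0. Each touches the unit circle and has diameter $O(\operatorname{diam}K_j)$. On the part of $\partial\mathcal G$ that it contributes, both $-\log|z|$ and the harmonic measure from 0 are $O(\operatorname{diam}K_j)$. Since $-\log f'(0)$ is the integral of $-\log|z|$ against harmonic measure, Lemma 2.6 gives $-\log f'(0)\lesssim\varepsilon$.

The function $\log(z/f(z))$ has nonnegative real part, so it is $O(\varepsilon)$ on compact sets. By Rouché's theorem,

$$\zeta:=f^{-1}(it_*)=it_*+O(\varepsilon).$$

Put $R=F_*\circ f$. The upper half of $\mathcal G$ corresponds to $N+2$ tiles: $Q$, $Q'+\lambda$, and those retained in $B'$. On each of them, Λ maps conformally onto a half-plane and extends continuously to the boundary, with values there in $\mathbb R\cup\{\infty\}$. Hence $R$ is spherically continuous on $\overline{\mathbb D}$ and takes values in $\mathbb R\cup\{\infty\}$ on the unit circle. By reflection it is rational. A nonreal value has $N+2$ preimages on each side of the circle, so $\deg R=2N+4$.

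Choose real $\mu_0,\mu_1$ so that $\mu(z)=\mu_0z/(1-\mu_1z)$ sends $it$ to ζ. Taking reciprocals gives

$$\mu_0=\frac{t_*+O(\varepsilon)}t,\qquad\mu_1=O(\varepsilon).$$

For $C$ large, $\mu_0+|\mu_1|\le1-\varepsilon$. Then μ maps $\overline{\mathbb D}$ injectively into $\{|z|\le1-\varepsilon\}$. Lemma 2.1, applied to $R\circ\mu$, proves the assertion for (G).

For (H), we must approximate $Y_0=\sqrt{P\circ R}$ without changing where it takes the values 1 and $g$. It has positive real part and $Y_0(0)=1$, so

$$\operatorname{Re}Y_0\ge\varepsilon/2,\qquad|Y_0|\le2/\varepsilon\qquad(|z|\le1-\varepsilon).\tag{2.9}$$

It is also a product of $O(N)$ factors $\xi^{\pm1}$, where $\xi=\sqrt{1-z/\alpha}$ and $|\alpha|\ge1$. On the disk in (2.9), $|\arg\xi|\le\pi/4$ and $\sqrt\varepsilon\le|\xi|\le\sqrt2$. Set

$$\Pi(\xi)=\prod_{j=0}^J(\xi+2^{-j})^m,\qquad J=\lceil\log_2(1/\varepsilon)\rceil.$$

Every ratio $|\xi-2^{-j}|/|\xi+2^{-j}|$ is at most 1, and at least one is at most $1/2$. Therefore

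$$\xi\,\frac{\Pi(\xi)+\Pi(-\xi)}{\Pi(\xi)-\Pi(-\xi)}=\xi\,(1+O(2^{-m})).$$

The left side is rational in $\xi^2$, of degree $O(mJ)$. Substitute it for every factor of $Y_0$. Since $N\lesssim1/\varepsilon$, a choice $m=O(\log(1/\varepsilon))$ gives a real rational function $Y_1=Y_0(1+O(\varepsilon^4))$ of degree $O(N\log^2(1/\varepsilon))$.

Because $Y_0^2$ is rational, so is

$$Y=\frac1{1+g}\left[Y_0^2+g-\frac{(Y_0^2-1)(Y_0^2-g^2)}{(Y_1+1)(Y_1+g)}\right].$$

With $Y_0$ in place of $Y_1$, this expression equals $Y_0$. As $|Y_0+1|$ and $|Y_0+g|$ both exceed $|Y_0|$, we obtain

$$Y-Y_0=(Y_0-1)(Y_0-g)\,O(\varepsilon^4).$$

By (2.9), $\operatorname{Re}Y>0$ on $|z|\le1-\varepsilon$. Moreover, $Y-1$ and $Y-g$ have there the same zeros, with multiplicity, as $Y_0-1$ and $Y_0-g$. Lemma 2.1 now applies to $\gamma(Y-1)/(Y+1)$ composed with μ. □

## III. OPTIMALITY ANALYSIS

Composition with Θ preserves *valence*, the largest number of times that a value is taken. We may therefore work with $\Omega=\Omega_H$. Replacing $F(z)$ by $F(-z)$ if necessary, we always assume $F'(0)<0$. Then $0<F<1$ on $I_-$, and $F<0$ on $I_+$.

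### A. The Threshold

For $F\in\mathcal F(t)$, write $F=\Lambda\circ\psi$ on $\mathbb D^+\setminus\{it\}$, choosing the lift with $\operatorname{Im}\psi\to\infty$ at $it$. A positive circuit around $it$ adds λ to ψ. Hence $q\circ\psi$ is a holomorphic map $\mathbb D^+\to\mathbb D$ that vanishes at $it$.

*Lemma 3.1 (Position of the Lift):* There is $t_1\in(t_*,1)$ with the following property. If $F\in\mathcal F(t)$ and $t<t_1$, then a branch of ψ maps a small upper half-disk at 0 into $Q$. Continued along the radii, it maps $I_-$ into the imaginary axis and $I_+$ into the semicircle bounding $B$.

*Proof:* A small upper half-disk is mapped by $F$ into the lower half-plane. A branch of ψ therefore maps it into a single tile, and maps the two radii into sides of that tile. If the tile is a translate of $Q$, we are done.

Otherwise the tile lies in a translate of $B$ or of $B'$. These cases are symmetric, so consider the first. Let $u$ be the harmonic measure of $q(B)$ in $\mathbb D\setminus q(B)$, extended by 1 on $q(B)$. Then $u\circ q\circ\psi$ is nonnegative and superharmonic, with boundary value 1 on both radii. By (2.4),

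$$1-\tfrac4\pi\arctan t\le u(0)=\omega_c(0)<2\omega.$$

The last inequality holds because adding the slit enlarges the obstacle. Thus $t$ exceeds $t_*$ by a fixed amount. □

Fix $r_0<1$ larger than $t_1$ and $|z_c|$. Let $A=\{r_0<|z|<1\}$, with upper half $A^+$. For $F$ as in the lemma, take the branch of ψ on $A^+$ that sends $I_+\cap A$ into the semicircle bounding $B$. Since $A^+$ passes above $it$, this branch sends $I_-\cap A$ into the line $\operatorname{Re}\sigma=\lambda$.

These two geodesics are disjoint and have no common endpoint. A real Möbius map takes them to concentric semicircles about 0, and takes $[2/\lambda,\lambda]$ to a positive interval. Its logarithm $L$ maps $\mathbb H$ onto a horizontal strip, and the two geodesics onto vertical segments. Define

$$\Psi=L\circ\psi,\qquad\Psi_*=L\circ\psi_*,\qquad h=i(\Psi_*-\Psi),\qquad\kappa=iz\Psi_*'.$$

Both $h$ and κ are real on the radii, so they extend holomorphically to $A$. The function κ has no zeros and is positive on the unit circle, so its winding number around $A$ is zero. Since $\operatorname{Im}\Psi>0$, while $\operatorname{Im}\Psi_*\to0$ at the unit circle,

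$$\liminf_{|z|\to1}\operatorname{Re}h(z)\ge0.\tag{3.2}$$

*Lemma 3.3 (Winding):* A holomorphic function $h$ on $A$ that satisfies (3.2) has nonpositive winding number on every circle $|z|=r$ in $A$ on which it does not vanish.

*Proof:* For a constant $c>0$, the function $h+c$ has winding number zero on circles near the unit circle. The argument principle makes its winding number on $|z|=r$ nonpositive. Let $c\to0$. □

*Theorem 3.4 (Robust Threshold):* Let $\gamma>1$ and $0<\delta<1$. An admissible controller satisfying (H) exists if and only if $\delta<\delta_\infty(\gamma)$. The same holds for (G). Moreover, $F_*(z)$ and $F_*(-z)$ are the only members of $\mathcal F(t_*)$.

*Proof:* Suppose $F\in\mathcal F(t_*)$, with $F'(0)<0$ and $F\ne F_*$. For $\sigma,\sigma'\in\mathbb H$, put

$$v(\sigma,\sigma')=(\sigma'-\sigma)\,\frac{\sigma-\bar\sigma}{\sigma'-\bar\sigma}.$$

This is a tangent vector at σ, pointing along the geodesic toward $\sigma'$. Direct substitution shows that it transforms as a tangent vector under all isometries of $\mathbb H$. The fraction has positive real part.

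Continue the branches in Lemma 3.1 simultaneously, and set

$$V=v(\psi_*,\psi)/\psi_*'.$$

By translation invariance, $V$ is single-valued on $\mathbb D^+\setminus\{it_*\}$. Along either radius the two lifts lie on the same geodesic and extend by the same reflection. So $V$ extends by $V(\bar z)=\overline{V(z)}$, and the same local formula holds across the radii.

We count its local indices, that is, its winding numbers on small circles.

- Away from $0$ and $\pm it_*$, the index is the order of $(\psi-\psi_*)/\psi_*'$. It is nonnegative except at $z_c$, where it is at least $-1$.
- At $it_*$, each lift is $\frac{\lambda}{2\pi i}\log(z-it_*)$ plus a holomorphic function. Their difference is holomorphic and $1/\psi_*'$ vanishes, so the index is at least 1. By symmetry the same holds at $-it_*$.
- At 0, the same reasoning applies to $S\circ\psi$ and $S\circ\psi_*$, and gives index at least 1.

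Thus $V$ winds at least twice on any circle $|z|=r$ in $A$ that avoids its isolated zeros.

On $A^+$, the definitions give $V=-zhK/\kappa$, where $K$ is the value at $(\psi_*,\psi)$ of

$$\frac{L'(\sigma)\,v(\sigma,\sigma')}{L(\sigma')-L(\sigma)}.$$

This quotient extends continuously and without zeros to the simply connected space $\mathbb H^2$, with value 1 on the diagonal. It is positive on the connected set where $\operatorname{Re}L(\sigma)=\operatorname{Re}L(\sigma')$, because vertical segments are geodesics of the strip. Hence $K$ has a continuous logarithm that is real on both radii, and its reflected extension has winding number zero. It follows that $h$ winds at least once, contradicting Lemma 3.3. This proves the last assertion.

If a controller existed with $t\le t_*$, Lemma 2.1 would give a function $F(tz/t_*)\in\mathcal F(t_*)$ with relatively compact image. Uniqueness and Lemma 2.5 exclude this. For $t>t_*$, Proposition 2.8 supplies a controller. □

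### B. Nearly Optimal Designs

Fix $r_0<r_1<r_2<1$.

*Lemma 3.5 (Linear Control of the Deviation):* Suppose $F\in\mathcal F(t_*+\varepsilon)$, with $\varepsilon>0$ sufficiently small. There is a holomorphic function $H$ on $\mathbb D$ such that

$$\operatorname{Re}H\ge0,\qquad|H(0)|\lesssim\varepsilon,\qquad|h-H|\lesssim\varepsilon\quad\text{on }r_2\le|z|<1.$$

The constants do not depend on $F$.

*Proof:* Let $m=\max_{|z|=r_1}|h|$. By (3.2) and the minimum principle,

$$\operatorname{Re}h(z)\ge-m\,\frac{\log|z|}{\log r_1}\qquad(r_1\le|z|<1).\tag{3.6}$$

Write $h=\sum c_kz^k$. Cauchy's estimate gives $|c_{-k}|\le mr_1^k$ for $k\ge0$. On each circle $|z|=r\ge r_1$, the nonnegative function $\operatorname{Re}h+m$ has mean at most $2m$. Hence $|c_kr^k+\overline{c_{-k}}\,r^{-k}|\le4m$ for $k\ge1$, and letting $r\to1$ gives

$$|c_k|\le5m\qquad(k\ge1).\tag{3.7}$$

The negative powers contribute $O(m)$ on $|z|\ge r_2$. So for a large constant $C$, the function $H=Cm+\sum_{k\ge0}c_kz^k$ has the required properties with $m$ in place of ε. It remains to prove that $m\lesssim\varepsilon$.

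If this fails, there are functions $F_j$ with $\varepsilon_j\to0$, $m_j>0$ and $\varepsilon_j/m_j\to0$. By Montel's and Hurwitz's theorems and the uniqueness in Theorem 3.4, $F_j\to F_*$ locally uniformly. The lifts in Lemma 3.1 then converge too. Linearizing $\Lambda\circ L^{-1}$ and reflecting, we obtain

$$F_j-F_*=-\frac{zF_*'}{\kappa}\,h_j\,(1+o(1))\tag{3.8}$$

uniformly on compact subsets of $A$.

The coefficient bounds show that $h_j/m_j$ is locally bounded on $r_1<|z|<1$. By (3.8) and the maximum principle, $(F_j-F_*)/m_j$ is locally bounded on $\mathbb D$. Pass to a subsequence with limit $E$. Then $h_j/m_j$ converges locally uniformly on all of $A$ to

$$h_\infty=-\frac{\kappa E}{zF_*'}.$$

This limit has maximum modulus 1 on $|z|=r_1$, so $E\not\equiv0$. By (3.6), it satisfies (3.2).

Now $E(0)=0$. Also $F_j(\pm it_*)=1+O(\varepsilon_j)$, so $E(\pm it_*)=0$. Thus $E$ has at least three zeros in $|z|<r_0$, whereas $zF_*'$ has exactly two in $\mathbb D$. The winding number of $h_\infty$ is at least 1, contradicting Lemma 3.3. □

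### C. The Cost of Finite Order

*Proposition 3.9 (Valence Bound):* For large ν, every $F\in\mathcal F(t_*+\varepsilon)$ with $\varepsilon>0$ and valence at most ν satisfies

$$\varepsilon\gtrsim\max\{\nu^{-2},\ \nu^{1-2/d}\}.$$

*Proof:* We may assume that ε is small enough for Lemma 3.5. For $\sigma\in\mathbb H$, let $D_\sigma$ be the closed Euclidean disk with center σ and radius $\beta\operatorname{Im}\sigma$. Fix $\beta\in(0,1/2)$ so small that the disks centered on the orbit $\Gamma i$ are pairwise disjoint. This orbit is symmetric about the line $\operatorname{Re}\sigma=\lambda$, so the disks with centers in $\Gamma i\cap B'$ lie to the left of that line.

Near the base of $B'$, the map $L$ is bi-Lipschitz, and $\Psi\circ Z=L+i\,h\circ Z$. Rouché's theorem therefore gives a constant $c_0>0$ with the following property:

> (∗) Suppose $\sigma\in B'$ has small imaginary part, $D_\sigma$ lies to the left of $\operatorname{Re}\sigma=\lambda$, and $|h|\le c_0\operatorname{Im}\sigma$ on $Z(D_\sigma)$. Then ψ takes on $Z(D_\sigma)$ every value in the concentric disk of half the radius.

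*The contribution of a cusp.* The map $M(\sigma)=\lambda-1/(\lambda-1/\sigma)$ belongs to the covering group and sends ∞ to the midpoint of the base of $B'$. Put $\sigma=M(iC_1\nu)$, where $C_1$ is a large constant. Then $\operatorname{Im}\sigma\asymp1/\nu$. The $\nu+1$ points

$$M(iC_1\nu+j\lambda),\qquad0\le j\le\nu,$$

are within hyperbolic distance $\lambda/C_1$ of σ, so they lie in the disk of half the radius. They all have the same image under Λ. Since $F$ has valence at most ν, the bound on $h$ in (∗) must fail.

On the other hand, Lemma 3.5 gives $|h(z)|\lesssim\varepsilon/(1-|z|)$. Hence $1/\nu\lesssim\varepsilon\nu$, which is the first bound.

*The contribution of the limit set.* The only point of $\Gamma i$ in the closure of $Q\cup Q'$ is $i$. All others lie in $B$, $B'-\lambda$, or their images under $S$. These four regions are permuted transitively by isometries that fix $i$ and preserve the orbit. On $B'-\lambda$ we have $\operatorname{dist}(i,\sigma)=-\log\operatorname{Im}\sigma+O(1)$. So (2.2) gives, for small ρ,

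$$\#\{\sigma\in\Gamma i\cap B':\operatorname{Im}\sigma\ge\rho\}\asymp\rho^{-d}.$$

Consequently, for suitable constants $c_1$ and $C_2$, at least $c_1\rho^{-d}$ of these points have $\rho\le\operatorname{Im}\sigma\le C_2\rho$. Choose ρ so that $c_1\rho^{-d}=2\nu$.

Since $S$ fixes $i$, the function Λ is constant on $\Gamma i$. The sets $Z(D_\sigma)$ are disjoint, so at most ν of our points can satisfy the bound in (∗). For at least ν of them, there is therefore a point $z_\sigma\in Z(D_\sigma)$ with $|h(z_\sigma)|>c_0\rho$.

We claim that $\varepsilon\gtrsim\rho^{2-d}$. Since $d<1$, we may assume that $\varepsilon/\rho$ is small. Then $|H(z_\sigma)|\gtrsim\rho$, and $1-|z_\sigma|\asymp\rho$. Consider the arc of length ρ on $|z|=1-\rho$ centered at the radial projection of $z_\sigma$. It is within bounded hyperbolic distance of $z_\sigma$, so the Schwarz–Pick lemma gives $|H|\gtrsim\rho$ on it.

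These arcs have bounded overlap, because the disks $D_\sigma$ are disjoint, have size comparable to ρ, and are mapped by the bi-Lipschitz function $Z$. Their union thus has length $\gtrsim\nu\rho$.

Kolmogorov's inequality [5, Ch. III] states that if $\operatorname{Re}H\ge0$ on $\mathbb D$, then on each circle about 0 the set $\{|H|>x\}$ has angular measure $O(|H(0)|/x)$. It follows that $\nu\rho\lesssim\varepsilon/\rho$. This proves the claim, and $\rho^{2-d}\asymp\nu^{1-2/d}$. □

Combining the two sections gives our main theorem.

*Theorem 3.10 (Cost of Finite Order):* Fix $\gamma>1$. Let $d$ be the dimension of the limit set of the Hecke group with parameter $\lambda(\gamma)$, and let $p=\min\{2,2/d-1\}$. Put $\mathcal E(n)=n^{-p}$ if $d\ne2/3$, and $\mathcal E(n)=n^{-2}\log^3n$ if $d=2/3$. Then, for all large $n$,

$$n^{-p}\lesssim\delta_\infty(\gamma)-\delta_n^G(\gamma)\lesssim\mathcal E(n),$$

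$$n^{-p}\lesssim\delta_\infty(\gamma)-\delta_n^H(\gamma)\lesssim\mathcal E(n)\log^{2p}n,$$

with constants depending only on γ.

*Proof:* Near the threshold, $\delta_\infty-\delta\asymp t-t_*$. A controller of order at most $n$ has $t>t_*$ by Theorem 3.4, and gives a function of valence at most $n+2$ by Lemma 2.1. Proposition 3.9 yields both lower bounds.

For the upper bound in (G), take η to be a large constant multiple of $n^{-(p+1)}$, or of $(n/\log n)^{-3}$ when $d=2/3$. Lemma 2.6 and Proposition 2.8 then give order at most $n$, with $\varepsilon\lesssim\mathcal E(n)$. For (H), make the same choice with $n/\log^2n$ in place of $n$. □

As γ increases from 1 to ∞, the dimension $d$ increases continuously and strictly from $1/2$ to 1. There is therefore a unique $\gamma_c$ with $d=2/3$. The exponent is 2 for $\gamma\le\gamma_c$, and takes each value in $(1,2)$ exactly once for $\gamma>\gamma_c$. For example, at the level γ with $\lambda(\gamma)=3$, the estimate $0.75065<d<0.75322$ of [11] gives $1.655<p<1.665$.

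### D. Approaching the Stabilization Threshold

Finally, we estimate how much of the stabilizable range is given up by imposing robustness.

*Proposition 3.11 (Cost of Robustness):* As $\gamma\to\infty$, we have $\delta^*-\delta_\infty(\gamma)\asymp(\log\gamma)^{-2}$, with absolute constants. Consequently, the infimum of $\|T\|_\infty$ over admissible controllers of all orders has logarithm comparable to $(\delta^*-\delta)^{-1/2}$ as $\delta\uparrow\delta^*$.

*Proof:* Rescale the σ-plane by $2/\lambda$. The period becomes 2, and $B$ has base $[0,1-\theta]$, where $\theta=1-4/\lambda^2\to0$.

At a small height $r$, the gap between the semicircle and the right side of $Q$ has width $\asymp\theta+r^2$. The modulus of the curves joining these sides is therefore comparable to $\int_0^{1/4}dr/(\theta+r^2)\asymp\theta^{-1/2}$. Horizontal segments give the lower estimate, and a test function linear across the gap gives the upper one. The corresponding modulus in the lower half of $\Omega_H$, between $(-\gamma,0)$ and $(1,\gamma)$, is comparable to $\log\gamma$. Hence $\theta\asymp(\log\gamma)^{-2}$.

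Write $\omega_\theta$ for the balanced measure. By (2.3), it suffices to show that $\omega_0-\omega_\theta\asymp\theta$.

Multiply imaginary parts by $1-\theta$. Apply to real parts the piecewise linear map that fixes even integers and moves odd integers left by θ. This map has dilatation $1+O(\theta)$, and takes the balanced domain for 0 to a slit domain for θ. By quasiconformal distortion, the two harmonic measures change by $O(\theta)$. Since $\omega_\theta=\max_\tau\min\{\omega_s,\omega_c\}$, we obtain $\omega_\theta\ge\omega_0-O(\theta)$.

Conversely, shrinking $B$ at fixed τ increases $\omega_s$ and decreases $\omega_c$. The balanced slit therefore gets shorter, and the balanced domain for θ contains that for 0. Let $u_\theta$ be the harmonic measure of the real part of its boundary. Then $u_\theta\ge u_0$ on the smaller domain.

The middle third of the semicircle on $[0,1]$ is at distance $\asymp\theta$ from the smaller semicircle. Hopf's barrier gives $u_\theta\gtrsim\theta$ there, with a uniform constant because $u_\theta\ge u_0$. On that arc $u_0=0$, and the arc has fixed positive harmonic measure in the domain for 0. Evaluating $u_\theta-u_0$ at $q=0$ gives $2(\omega_0-\omega_\theta)\gtrsim\theta$.

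The last assertion follows from Theorem 3.4. □

## IV. CONCLUDING REMARKS

Theorem 3.10 applies to every admissible controller, however it is found. It therefore limits what any refinement of the methods in [3] can achieve on this plant under (H) or (G). The two regimes have different causes. Below $\gamma_c$, a single cusp of the limiting design already forces the rate $n^{-2}$. Above $\gamma_c$, the dominant cost is that of resolving the whole limit set.

We have not shown that the logarithmic factors are necessary, either for (H) or at $d=2/3$. Our constants are also not uniform in γ, so the transition to the $C/n$ law of [12] when γ grows with $n$ remains open.
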